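# How Many Group Comparisons Does an Additive Model Need to Rank Individuals?

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lin and Weng (2008) rank individuals by four convex estimators that fit the difference of two sums of abilities. We ask how many distinct comparisons such estimators need in order to always rank $k$ individuals correctly, when teams have $t\ge2$ members and the outcomes are the exact probabilities of the generalized Bradley-Terry model. Such outcomes can determine all abilities after $k-1$ comparisons. In contrast, for $k\ge3t+1$, every regular convex loss of the additive type needs $\frac{k-t}{2t}\binom kt$ comparisons, except possibly at finitely many values of its regularization parameter. Least squares on log-odds attains this bound whenever a Steiner system $S(t+1,2t,k)$ exists. Logistic maximum likelihood needs more. For $k\ge5$ and any regularization parameter, including zero, it always finds the best individual if and only if every possible comparison is made with the same weight. As a decoder for multi-class classification with evenly split dense codes, it therefore needs $\Theta(2^k/\sqrt k)$ classifiers to be Bayes consistent.

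**Keywords:** ranking, group comparison, Bradley-Terry model, lower bound, Steiner system, multi-class classification

## 1. Introduction

We study which schedules of team comparisons allow individuals to be ranked correctly. The question arises in games such as bridge, where only team results are informative. It also arises in multi-class classification by coding matrices (Dietterich and Bakiri, 1995; Allwein et al., 2000). There the individuals are classes, and each comparison costs one binary classifier.

Two extensions of the paired-comparison model of Bradley and Terry (1952) are relevant. Huang et al. (2006) give individual $a$ an ability $p_a>0$ and, writing $p(A)=\sum_{a\in A}p_a$, assume

$$P(I^+\text{ beats }I^-)=\frac{p(I^+)}{p(I^+)+p(I^-)}.\tag{1}$$

Maximum likelihood under (1), called GBT.ML, need not be a convex problem. Huang et al. (2008) instead take the log-odds, or the score difference, to be

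$$\sum_{a\in I^+}v_a-\sum_{a\in I^-}v_a.\tag{2}$$

They obtain four convex estimators, named Ext-B.RLS, Ext-B.ML, NM-S.ML and Ext-S.ML. The logistic version has recently been applied to whist by Coyette et al. (2026).

In classification, (1) holds by definition: if $\mathbf p$ is the vector of class probabilities, then (1) is the output of a perfect binary classifier. An estimator based on (2) is then misspecified, but one may hope that it still gives the right order. The experiments of Huang et al. (2008) show that it often predicts well. We determine what a guarantee would cost.

For paired comparisons in a round robin, the likelihood ranking agrees with the ranking by wins (Zermelo, 1929). Szczecinski (2026) extends this sufficient condition to ordinal outcomes and regularized estimates. For coding matrices without zeros, James and Hastie (1998) show that the sum decoder is Bayes consistent exactly on equidistant codes. Ramaswamy et al. (2014) give consistency conditions for decoders designed to suit the code.

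The closest work is Kumoi (2026), who proves that the product decoder is consistent exactly on permutation-invariant codes without zeros. We share with that paper the strategy of turning consistency into an identity at ties and deducing symmetry. The product decoder is an explicit sum over comparisons. Our estimators solve coupled equations, generally nonlinear, in which an imbalance of the schedule could be offset by the fitted abilities of other individuals. Section 3.2 shows that such offsetting can occur. We also allow individuals to sit out, and our first bound covers a whole class of losses.

Section 2 defines the estimators. Section 3 proves the bound for an arbitrary loss and shows that Ext-B.RLS attains it. Section 4 treats the three likelihood estimators and finds all consistent designs for Ext-B.ML with equal team sizes. Section 5 compares the approaches, Section 6 discusses classification, and Section 7 concludes.

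## 2. Designs and Additive Estimators

Throughout, $t\ge2$ and $k\ge2t$. A *comparison* is a vector $\mathbf g\in\{0,\pm1\}^k$ equal to $1$ on a team $I^+$, to $-1$ on a team $I^-$, and to $0$ elsewhere, where $|I^+|=|I^-|=t$. Its *support* is $I_{\mathbf g}=I^+\cup I^-$. The vectors $\pm\mathbf g$ describe the same comparison.

A *design* consists of $m$ distinct comparisons with weights $\omega_{\mathbf g}>0$, such as numbers of games. It is *complete* if all $\frac12\binom kt\binom{k-t}t$ comparisons occur with equal weight. We use the notation

$$L=\sum_{\mathbf g}\omega_{\mathbf g}\mathbf g\mathbf g^T,\qquad \Pi=I-\tfrac1k\mathbf 1\mathbf 1^T,\qquad n_S=\sum_{\mathbf g:\,I_{\mathbf g}=S}\omega_{\mathbf g},\qquad U_A=\sum_{\mathbf g:\,A\text{ is a team}}\omega_{\mathbf g}\mathbf g,$$

where the last sum orients each $\mathbf g$ so that $I^+=A$. We write $\mathbf 1_A$ for the indicator of $A$, and $T+x$ and $T-x$ for adding and removing an element.

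We always assume $\operatorname{rank}L=k-1$. Otherwise some nonconstant $\boldsymbol\delta$ is orthogonal to every comparison. The oppositely ordered vectors $\mathbf 1\pm\epsilon\boldsymbol\delta$ then give the same outcomes, so no method can rank both correctly.

For GBT.ML, $k-1$ comparisons suffice. Take $2t-1$ linearly independent splits of one $2t$-set $S$. Their outcomes give the numbers $\mathbf g^T\mathbf p/p(S)$, which determine $\mathbf p$ on $S$ up to scale. One comparison with members of $S$ then determines each further ability. A likelihood is maximized by matching all observed probabilities, so the global optimum is $\mathbf p$, up to scale.

The data of our estimators are the exact log-odds under (1), or equivalently the margins:

$$d_{\mathbf g}=\log\frac{p(I^+)}{p(I^-)},\qquad b_{\mathbf g}=\tanh\frac{d_{\mathbf g}}2=\frac{\mathbf g^T\mathbf p}{p(I_{\mathbf g})}.$$

An *additive estimator* solves

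$$\min_{\mathbf v}\ \sum_{\mathbf g}\omega_{\mathbf g}\,\ell(\mathbf g^T\mathbf v,d_{\mathbf g})+\mu\sum_a\rho(v_a),\tag{3}$$

where $\mu\ge0$, with the constraint $\mathbf 1^T\mathbf v=0$ if $\mu=0$. We require the following regularity conditions.

- The functions $\ell(\cdot,d)$ and $\rho$ are convex, and $\ell(-z,-d)=\ell(z,d)$.
- Both $\ell$ and $\rho$ are real analytic near the origin.
- We have $\ell_{zz}(0,0)>0>\ell_{zd}(0,0)$ and $\rho'(0)=0<\rho''(0)$.

The four estimators of Huang et al. (2008) are listed in Table 1. For scored outcomes, the two teams divide a fixed total $s>0$ in the proportions (1).

| Estimator | $\ell(z,d)$ | $\rho(v)$ |
|---|---|---|
| Ext-B.RLS | $(z-d)^2$ | $v^2$ |
| Ext-B.ML | $\log(2\cosh\frac z2)-\frac z2\tanh\frac d2$ | $e^v+e^{-v}$ |
| NM-S.ML | $(z-s\tanh\frac d2)^2$ | $v^2$ |
| Ext-S.ML | $\log(1+\cosh(z-s\tanh\frac d2))$ | $e^v+e^{-v}$ |

*Table 1: Four additive estimators.*

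Fix a design and $\mu$. An estimator is *consistent* if $p_x>p_y$ implies $v_x>v_y$ for every positive $\mathbf p$. It *misses the winner* if every neighborhood of $\mathbf 1$ contains a $\mathbf p$ with a unique largest coordinate $p_x$ for which $v_x<\max_av_a$. Our constructions give consistency, and our lower bounds show that the winner is missed.

For a small example of a wrong ranking, take the comparisons $12|34$, $13|24$, $14|23$ and $15|34$, with $\mathbf p=(1,1,17,15,8)$ and $\mu=0$. GBT.ML recovers $\mathbf p$. Both Ext-B estimators fit all four outcomes exactly, yet they give

$$v_5-v_2=\log4.5>\tfrac12\log18=v_3-v_2.$$

Thus ability 8 is ranked above ability 17.

By the implicit function theorem and convexity, (3) has a unique solution for $\mathbf p$ near $\mathbf 1$, and this solution is analytic in $\mathbf p$. We say that a vector function of $\mathbf p$ *preserves ties* if, near $\mathbf 1$, its coordinates $x$ and $y$ agree whenever $p_x=p_y$.

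**Lemma 1** *If an additive estimator does not miss the winner, then $\mathbf v$ preserves ties, and its derivative at $\mathbf 1$ is a positive multiple of $\Pi$. If also $\mu>0$, then $L$ is a multiple of $\Pi$.*

Appendix A contains the proof.

## 3. Estimators with an Arbitrary Loss

### 3.1 A Lower Bound

Define

$$N(k,t)=\frac{k-t}{2t}\binom kt.$$

**Theorem 2** *Fix an additive estimator and a design with $m$ comparisons.*

*(a) If $k\ge3t+1$ and $m<N(k,t)$, the estimator misses the winner for all but finitely many $\mu>0$.*

*(b) Let $t=2$. If $m<N(k,2)=k(k-1)(k-2)/8$, it misses the winner for every $\mu>0$. If $m<k(k-1)/4$, it misses the winner at $\mu=0$.*

The exceptional values in (a) may depend on the design and the estimator. The proof, in Appendix B, establishes an alternative. Either every $2t$-set is a support, or the loss satisfies a differential equation. For the solutions of that equation, every possible team must face every individual outside it.

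### 3.2 Regularized Least Square (Ext-B.RLS)

A $(t+1)$-$(k,2t,\nu)$ *block design* is a family of $2t$-sets, called blocks, that covers every $(t+1)$-set exactly $\nu$ times. For $\nu=1$ it is a Steiner system $S(t+1,2t,k)$.

**Theorem 3** *(a) Take all splits into two teams of each block of a $(t+1)$-$(k,2t,\nu)$ block design, with equal weights. This gives at most $\nu N(k,t)$ comparisons, on which Ext-B.RLS is consistent for every $\mu\ge0$.*

*(b) For $t=2$ and even $k\ge6$, there is a design with $k(k-2)/2$ comparisons on which Ext-B.RLS is consistent at $\mu=0$.*

Both constructions are verified in Appendix C.

Hanani (1960) proved that $S(3,4,k)$ exists exactly when $k\equiv2,4\pmod6$. Keevash (2014) proved that, for fixed $t,\nu$ and all large $k$, the block design exists whenever $\binom{2t-i}{t+1-i}$ divides $\nu\binom{k-i}{t+1-i}$ for $0\le i\le t$. With $\nu=1$, this condition holds whenever $k-t$ is sufficiently divisible. With $\nu=\prod_i\binom{2t-i}{t+1-i}$, it always holds.

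Hence, for each $t$, Theorem 2(a) is exact for infinitely many $k$ and tight up to a constant factor for all large $k$. Part (b) shows that for two-member teams without regularization, the optimal order for even $k$ drops from $k^3$ to $k^2$.

## 4. Estimators by Maximum Likelihood

### 4.1 Scored Outcomes (NM-S.ML and Ext-S.ML)

The likelihood losses do not satisfy the differential equation behind Theorem 2, so they fall under the more expensive alternative.

**Theorem 4** *All estimators in Table 1 are consistent on the complete design for every $\mu\ge0$. If $k>2t$ and $m<\binom k{2t}$, then NM-S.ML and Ext-S.ML miss the winner for all but finitely many $\mu>0$.*

See Appendix D for the proof.

### 4.2 Binary Outcomes (Ext-B.ML)

For Ext-B.ML the optimality condition of (3) is

$$\sum_{\mathbf g}\omega_{\mathbf g}\Big(\tanh\frac{\mathbf g^T\mathbf v}2-b_{\mathbf g}\Big)\mathbf g+4\mu\sinh\mathbf v=\mathbf 0,\tag{4}$$

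with $\sinh$ applied to each coordinate. Here we obtain an exact answer with no exceptional values of $\mu$.

**Theorem 5** *Let $k\ge5$, and fix any $\mu\ge0$. Ext-B.ML is consistent on the complete design and misses the winner on every other design.*

Appendix E gives the argument. Omitting a single comparison, or changing a single weight, destroys consistency. The case $\mu=0$ shows that regularization is not the cause. It also separates groups from pairs, since for $t=1$ and $\mu=0$ every connected design is consistent. The condition $k\ge5$ is needed: for $k=4$ and $\mu=0$, the three comparisons are fitted exactly whatever their weights.

The errors in Theorem 5 occur between individuals of nearly equal ability. The next result, proved in Appendix F, shows that tolerating errors up to a fixed ratio does not rescue the regularized estimator.

**Theorem 6** *Fix a design that is not complete. For all but finitely many $\mu>0$, and for every $K$, there are a positive $\mathbf p$ and individuals $x,y$ such that $p_x>Kp_y$ but Ext-B.ML gives $v_x<v_y$.*

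In this construction both $x$ and $y$ are weak relative to the other individuals.

## 5. Comparing the Approaches

Table 2 collects the results. Ext-B.RLS and Ext-B.ML fit the same model, yet their requirements differ by a factor of order $k^{t-1}$.

| Approach | Fixed $t\ge2$, large $k$ | $t=2$, $k=26$ |
|---|---|---|
| GBT.ML (unregularized, global optimum) | $k-1$ | 25 |
| Best additive estimator | $\Theta(k^{t+1})$ | 1,950 |
| Ext-B.RLS | $\Theta(k^{t+1})$ | 1,950 |
| NM-S.ML, Ext-S.ML | $\Theta(k^{2t})$ | between 14,950 and 44,850 |
| Ext-B.ML | $\frac12\binom kt\binom{k-t}t$ | 44,850 |

*Table 2: Fewest comparisons that give consistency under (1). Additive estimators are required to be consistent for all $\mu>0$.*

The bridge event analyzed by Huang et al. (2008) has $k=69$, $t=2$ and 231 matches. If its outcomes followed (1), any regularized additive estimator would need at least 39,296 distinct matches for consistency. Ext-B.ML would need 2,593,503.

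## 6. Multi-class Classification

When $\mathbf p$ is the vector of class probabilities, missing the winner means disagreeing with the Bayes rule although every binary classifier is perfect. For evenly split dense codes, where $t=k/2$ and $k\ge6$, Theorem 5 shows that Ext-B.ML needs

$$\tfrac12\binom k{k/2}=\Theta(2^k/\sqrt k)$$

classifiers. For $k=26$ this is 5,200,300. For sparse codes with exactly $k/4\ge2$ classes on each side, it needs $\Theta(2^{3k/2}/k)$. GBT.ML needs $k-1$ in both cases.

On dense codes NM-S.ML behaves differently. If a normalized Hadamard matrix of order $k$ exists, its $k-1$ nonconstant rows give $\mathbf v\propto\Pi\mathbf p$, which is the sum decoder of James and Hastie (1998). Thus Theorem 2(a) cannot be extended to $k=2t$.

These are worst-case statements. They are compatible with the good average accuracy reported by Huang et al. (2008).

## 7. Conclusions

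For exact outcomes from (1) and fixed team size $t\ge2$, additive estimators need order $k^{t+1}$ comparisons to rank correctly over a range of regularization parameters. Ext-B.RLS meets the exact bound on Steiner systems, so no other regular loss improves on it there. The three likelihood estimators need order $k^{2t}$, and for $k\ge5$ Ext-B.ML needs the complete design. We have not treated unequal team sizes or the size of the classification regret. Whether Theorem 2(a) has any exceptional positive $\mu$ when $t\ge3$ also remains open.

## Appendix A. Proof of Lemma 1

Take a ball around $\mathbf 1$ in which $\mathbf v$ is analytic and every unique winner has maximal $v$. Suppose $p_x=p_y$ exceeds all other coordinates. Then $\mathbf p$ is a limit of points with unique winner $x$, and also of points with unique winner $y$. Hence $v_x=v_y$. Such points form a nonempty open subset of the slice $p_x=p_y$ of the ball, so analyticity gives $v_x=v_y$ on the whole slice.

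Linearizing the optimality condition of (3) shows that the derivative of $\mathbf v$ at $\mathbf 1$ is a positive multiple of

$$J=\big(\ell_{zz}(0,0)L+\mu\rho''(0)I\big)^+L,$$

where $+$ denotes the pseudoinverse. The vector $J\mathbf e_a$ is orthogonal to $\mathbf 1$, and it is constant outside $a$ because ties are preserved. It is therefore a multiple of $\Pi\mathbf e_a$. Since $J\mathbf 1=\mathbf 0$, these multiples agree. As $J$ is nonzero and positive semidefinite, it is a positive multiple of $\Pi$. For $\mu>0$, distinct eigenvalues of $L$ give distinct eigenvalues of $J$, so $L$ is also a multiple of $\Pi$. ∎

## Appendix B. Proof of Theorem 2

Let $f(d)=-\ell_z(0,d)$. Near zero this function is odd and analytic, with $f'(0)>0$.

**Lemma 7** *Let $k>2t$, and suppose that $\mathbf v$ preserves ties for infinitely many $\mu>0$. Then*

$$F(\mathbf p)=\sum_{\mathbf g}\omega_{\mathbf g}f(d_{\mathbf g})\,\mathbf g$$

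*preserves ties. Moreover, either $n_S$ is the same for all $2t$-sets $S$, or near zero*

$$f(d)=c_0d+\sum_{i=1}^{t-2}c_i\sinh(id).\tag{5}$$

**Proof.** Each Taylor coefficient of $\mathbf v$ at $\mathbf p=\mathbf 1$ solves a linear system with matrix $\ell_{zz}(0,0)L+\mu\rho''(0)I$. The right side is a polynomial in $\mu$ and the coefficients of lower order. By induction, every coefficient is a rational function of $\mu$. Preserving ties amounts to linear relations among these coefficients. They hold for infinitely many $\mu$, and hence for all $\mu>0$.

Divide the optimality condition by $\mu$ and put $\epsilon=1/\mu$. Its solution is jointly analytic near $(\epsilon,\mathbf p)=(0,\mathbf 1)$, with $\mathbf v=\epsilon F(\mathbf p)/\rho''(0)+O(\epsilon^2)$. So $F$ preserves ties:

$$\sum_{\mathbf g}\omega_{\mathbf g}(g_x-g_y)f(d_{\mathbf g})=0\qquad\text{when }p_x=p_y.\tag{6}$$

If the $n_S$ are not all equal, there are a $(2t-1)$-set $T$ and $x,y\notin T$ with $n_{T+x}\ne n_{T+y}$. Differentiate (6) once in each $p_a$, $a\in T$. Only comparisons with support $T+x$ or $T+y$ survive. Orient them so that $x$, respectively $y$, lies in $I^+$, and set $p_a=1$ on $T$. We obtain

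$$(n_{T+x}-n_{T+y})\,\partial_P^{t-1}\partial_Q^t\,f(\log P-\log Q)=0\qquad\text{at }P=p_x+t-1,\ Q=t.$$

Write $D$ for differentiation in $d$. As $p_x$ varies near 1, this identity gives

$$\prod_{i=0}^{t-2}(D-i)\prod_{i=0}^{t-1}(D+i)\,f=0$$

near zero. The solutions are spanned by $d$ and the functions $e^{id}$ for integers $-(t-1)\le i\le t-2$. The odd solutions are those in (5). ∎

**Proof of (a).** Suppose that the winner is not missed for infinitely many $\mu>0$, and apply Lemmas 1 and 7. If all $n_S$ are equal, then $k\ge3t+1$ gives

$$m\ge\binom k{2t}\ge\binom k{t+1}\ge N(k,t).$$

Otherwise, replace $f$ by the right side of (5) on the whole real line. By analyticity, (6) now holds for all positive $\mathbf p$ with $p_x=p_y$. As $d\to-\infty$, the function $f(d)$ tends to $+\infty$ or to $-\infty$.

We first show that every $t$-set is a team. If not, there is a $(t-1)$-set $R$ such that $R+x$ is a team and $R+y$ is not. Put $p_a=\epsilon$ on $R+x+y$ and $p_a=1$ elsewhere, and let $\epsilon\to0$. A term of (6) stays bounded unless one of its teams lies inside $R+x+y$. Teams containing both $x$ and $y$ contribute zero. The remaining terms have $I^+=R+x$ and $g_x-g_y>0$, so they all diverge with the same sign. This contradicts (6).

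Next put $p_a=\epsilon$ on a team $A$ and $p_a=1$ elsewhere. Then $F(\mathbf p)/f(\log\epsilon)\to U_A$, so $U_A$ is constant outside $A$. Since $A$ has some opponent, this constant is negative. Every individual outside $A$ thus opposes $A$, which takes at least $(k-t)/t$ comparisons. Summing over $A$ counts each comparison twice and gives $m\ge N(k,t)$. ∎

**Proof of (b).** Suppose that the winner is not missed at a given $\mu\ge0$. Put $p_a=e^{u_a}$, so that

$$\log(p_a+p_b)=\log2+\tfrac12(u_a+u_b)+\tfrac18(u_a-u_b)^2+O(\|\mathbf u\|^4).$$

Let $\mathbf v^{(1)}$ and $\mathbf v^{(2)}$ be the linear and quadratic parts of $\mathbf v$ in $\mathbf u$. Both preserve ties. Since $\ell_z$ is odd, it has no quadratic terms, and the optimality condition gives

$$(\ell_{zz}L+\mu\rho''I)\mathbf v^{(2)}+\tfrac12\mu\rho'''\,(\mathbf v^{(1)})^2=-\tfrac18\ell_{zd}\sum_{a<b}U_{\{a,b\}}(u_a-u_b)^2.$$

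Here derivatives are taken at the origin and the square is coordinatewise. Put $\mathbf h_{ab}=L^+U_{\{a,b\}}$. Then $\sum_{a<b}\mathbf h_{ab}(u_a-u_b)^2$ preserves ties. For $\mu=0$ it is a multiple of $\mathbf v^{(2)}$, and for $\mu>0$ we use that $L$ is a multiple of $\Pi$.

Set $u_x=u_y$. The squared differences of the remaining $k-1$ variables are linearly independent. Comparing their coefficients shows first that $\mathbf h_{ab}$ is constant outside $\{a,b\}$. Subtract that constant from all its coordinates. The coefficient of $(u_a-u_x)^2$ then gives $(\mathbf h_{ax})_x=(\mathbf h_{ay})_y$, a value that we call $c_a$. Therefore

$$U_{\{a,b\}}=L(c_b\mathbf e_a+c_a\mathbf e_b).$$

The identity $\sum_{b\ne a}U_{\{a,b\}}=L\mathbf e_a$ yields $\sum_bc_b-2c_a=1$ for every $a$. Hence $c_a=1/(k-2)$ and

$$U_{\{a,b\}}=\frac{L(\mathbf e_a+\mathbf e_b)}{k-2}\ne\mathbf 0.$$

Every pair is thus a team, so $m\ge k(k-1)/4$. If $\mu>0$, then $L$ is a multiple of $\Pi$ and no coordinate of $U_{\{a,b\}}$ vanishes. The count in (a) then gives $m\ge N(k,2)$. ∎

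## Appendix C. Proof of Theorem 3

For any design, with sums over all $t$-sets $A$, Ext-B.RLS satisfies

$$(L+\mu I)\mathbf v=\sum_AU_A\log p(A),\qquad L=\sum_AU_A\mathbf 1_A^T.$$

Put $\mathbf z=\sum_A\mathbf 1_A\log p(A)$. This vector has the same order as $\mathbf p$, because

$$z_x-z_y=\sum_{|R|=t-1,\ x,y\notin R}\log\frac{p(R)+p_x}{p(R)+p_y}.$$

Suppose that $U_A=\Lambda\mathbf 1_A$ for all $A$, where $\Lambda$ is a matrix whose kernel is spanned by $\mathbf 1$. Since $\sum_A\mathbf 1_A\mathbf 1_A^T=\binom{k-2}{t-1}I+\binom{k-2}{t-2}\mathbf 1\mathbf 1^T$, we have $L=\binom{k-2}{t-1}\Lambda$ and $(L+\mu I)\mathbf v=\Lambda\mathbf z$. If $\mu=0$, or if $\Lambda$ is a multiple of $\Pi$, then $\mathbf v$ is a positive multiple of $\Pi\mathbf z$, which proves consistency.

(a) There are $\nu\binom k{t+1}/\binom{2t}{t+1}$ blocks with $\frac12\binom{2t}t$ splits each, for a total of $\nu N(k,t)$. Each $t$-set opposes each outsider $\nu$ times and plays $\nu(k-t)/t$ times. Thus $\Lambda=(\nu k/t)\Pi$ works.

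(b) Number the individuals modulo $k$, and use the following comparisons with unit weights.

- If $b-a$ is even, $\{a,b\}$ plays $\{a+1,b+1\}$ and $\{a-1,b-1\}$.
- If $b-a$ is odd and not $\pm1$, $\{a,b\}$ plays $\{a+1,b-1\}$ and $\{a-1,b+1\}$.
- The pair $\{a,a+1\}$ plays $\{a-1,a+2\}$.

This relation is symmetric and joins disjoint pairs. It has $\frac12\big(2\binom k2-k\big)=k(k-2)/2$ comparisons. In all three cases $U_A=\Lambda\mathbf 1_A$, where $\Lambda\mathbf e_a=2\mathbf e_a-\mathbf e_{a-1}-\mathbf e_{a+1}$ is the Laplacian of the cycle. ∎

## Appendix D. Proof of Theorem 4

The first assertion follows from the classical round-robin argument (see Szczecinski, 2026). In Table 1, $\ell_z$ is increasing in $z$ and strictly decreasing in $d$. Suppose that $p_x>p_y$ but $v_x\le v_y$. Subtracting two optimality conditions gives

$$\sum_{\mathbf g}\omega_{\mathbf g}(g_x-g_y)\,\ell_z(\mathbf g^T\mathbf v,d_{\mathbf g})+\mu\big(\rho'(v_x)-\rho'(v_y)\big)=0.$$

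Group the comparisons with $g_x\ne g_y$ into pairs $\mathbf g,\mathbf g'$ that differ by exchanging $x$ and $y$, where $g_x>g_y$. Then $\mathbf g^T\mathbf v\le\mathbf g'^T\mathbf v$ and $d_{\mathbf g}>d_{\mathbf g'}$. Each pair contributes a negative amount and the last term is nonpositive, a contradiction.

For NM-S.ML and Ext-S.ML, the function $f$ is bounded and analytic on the whole real line, so it cannot agree with (5) near zero. If the winner is not missed for infinitely many $\mu>0$, Lemmas 1 and 7 show that all $n_S$ are equal. Hence $m\ge\binom k{2t}$. ∎

## Appendix E. Proof of Theorem 5

Consistency on the complete design is part of Theorem 4. Conversely, suppose that the winner is not missed. Put $\mathbf p=\mathbf 1+2t\boldsymbol\delta$. By Lemma 1, ties are preserved, and for some $\theta>0$,

$$b_{\mathbf g}=\frac{\mathbf g^T\boldsymbol\delta}{1+\sum_ag_a^2\delta_a},\qquad \tfrac12\mathbf v=\theta\,\Pi\boldsymbol\delta+O(\|\boldsymbol\delta\|^2).\tag{7}$$

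For a vector $\mathbf u$ and a set $T$, write $u_T=\prod_{a\in T}u_a$. We will use that the functions $\tanh(cz)$ with distinct $c>0$ are linearly independent. Indeed, among finitely many of them, the largest $c$ alone has the pole nearest to zero.

### E.1 Abilities with Two Values

For a nonempty proper subset $A$ of the individuals and integers $i\ge1$, define

$$V_i(A)=\sum_{\mathbf g:\,|I_{\mathbf g}\cap A|=i}\omega_{\mathbf g}(\mathbf g^T\mathbf 1_A)\,\mathbf g,\qquad Y_i(A)=\sum_{\mathbf g:\,|\mathbf g^T\mathbf 1_A|=i}\omega_{\mathbf g}\operatorname{sign}(\mathbf g^T\mathbf 1_A)\,\mathbf g.$$

**Lemma 8** *All $V_i(A)$ and $Y_i(A)$ are multiples of $L\mathbf 1_A$.*

**Proof.** Take $\boldsymbol\delta=\xi\mathbf 1_A$ with $\xi$ small. Then $\mathbf v$ has one value on $A$ and one outside $A$. Let $\gamma$ be the first minus the second, and put $\eta=\tanh(\gamma/2)$. By (7), $\xi\mapsto\eta$ is an invertible analytic change of variable at zero.

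If $\mu>0$, summing the coordinates of (4) gives $\sum_a\sinh v_a=0$. Solving for the two values yields

$$\sinh\mathbf v=\frac{k\sinh\gamma}{\sqrt{|A|^2+|A^c|^2+2|A||A^c|\cosh\gamma}}\,\mathbf q=\frac{2k\eta}r\,\mathbf q,$$

where

$$\mathbf q=\Pi\mathbf 1_A,\qquad r=\sqrt{(1-\eta^2)\big(k^2-(k-2|A|)^2\eta^2\big)}.$$

The radicand has simple roots at $\pm1$, so $r\notin\mathbb R(\eta)$. For every $\mu\ge0$, equation (4) becomes

$$X:=\sum_iV_i\frac{\xi}{1+i\xi}=\sum_iY_i\,\phi_i(\eta)+\frac{8\mu k\eta}r\,\mathbf q,\tag{8}$$

where

$$\phi_i(\eta)=\tanh\frac{i\gamma}2=\frac{(1+\eta)^i-(1-\eta)^i}{(1+\eta)^i+(1-\eta)^i}.$$

As a function of $\xi$, the vector $X$ has only real simple poles, and $X'(0)=L\mathbf 1_A\ne\mathbf 0$. The poles of $\phi_i$ are purely imaginary or infinite. We show that these two descriptions force $X$ to lie on a line.

*An odd parameter.* Lüroth's theorem states that every field $\mathcal F$ with $\mathbb R\subsetneq\mathcal F\subseteq\mathbb R(\xi)$ has the form $\mathbb R(\tau)$ (van der Waerden, 1991). Apply it to the field generated by the coordinates of $X$. After a real Möbius transformation, $\tau$ vanishes at $\xi=0$.

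Regard the elements of $\mathcal F$ as germs in $\eta$. By (8), the substitution $\eta\mapsto-\eta$ sends $X$ to $-X$, so it induces an automorphism of $\mathcal F$ of order two. This acts on $\tau$ by a real Möbius involution fixing zero, which must be $\tau\mapsto-\tau/(1+c\tau)$ for some $c$. Replacing $\tau$ by $\tau/(1+c\tau/2)$ makes $\tau$ odd in $\eta$. Write $X=Z(\tau)$, where $Z$ is a vector of real rational functions and $Z(0)=\mathbf 0$.

*The poles are real.* The rational map $\xi\mapsto\tau$ is onto the Riemann sphere, and every preimage of a pole of $Z$ is a pole of $X$ of at least the same order. Hence every pole of $Z$ is simple, and is real or infinite.

*The poles are imaginary.* Let a bar denote reduction modulo $\mathbf q$ if $\mu>0$, and the identity if $\mu=0$. Then

$$\bar Z(\tau)=\sum_i\bar Y_i\,\phi_i(\eta).\tag{9}$$

By (8), $\tau\in\mathbb R(\eta,r)$, so $\tau=h_1(\eta)+h_2(\eta)r$ for unique real rational functions $h_1,h_2$. Both are odd, because $\tau$ is odd and $r$ is even.

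Consider $\tau$ on the compact Riemann surface of $r$. There it takes every value of the sphere, and (9) continues to hold. When $\eta$ is purely imaginary, both values of $r$ are real. So $\tau$ is purely imaginary at these points, apart possibly from the finitely many poles of $h_1$ and $h_2$. By continuity, $\tau$ is purely imaginary or infinite wherever $\eta$ is. Equation (9) now shows that every pole of $\bar Z$ is purely imaginary or infinite.

*Conclusion.* Zero is not a pole, so $\bar Z$ has at most a simple pole at infinity. Thus $\bar Z(\tau)=\tau\mathbf z$ for a constant vector $\mathbf z$.

If $\mu=0$, then $X$ lies on the line spanned by $X'(0)=L\mathbf 1_A$. If $\mu>0$ and $\mathbf z\ne\mathbf 0$, then (9) gives $\tau\in\mathbb R(\eta)$, and (8) gives $r\in\mathbb R(\eta)$, which is false. So for $\mu>0$ we have $\bar X=\mathbf 0$, and $X$ lies on the line spanned by $\mathbf q$, which again contains $L\mathbf 1_A$.

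In both cases, reduce (8) modulo $L\mathbf 1_A$. Linear independence of the functions $\xi/(1+i\xi)$, and of the $\phi_i$, proves the lemma. ∎

### E.2 Equal Weight on All Supports

**Lemma 9** *The matrix $L$ is a multiple of $\Pi$, and all $n_S$ are equal.*

**Proof.** Fix an odd $j$ with $3\le j\le2t-1$. For $|T|=j$, put $\mathbf m_T=\sum_{\mathbf g}\omega_{\mathbf g}g_T\,\mathbf g$. Let $\boldsymbol\sigma=2\mathbf 1_A-\mathbf 1$. The sum $\sum_{|T|=j}g_T\sigma_T$ is an odd symmetric function of the $2t$ signs $g_a\sigma_a$, $a\in I_{\mathbf g}$. It is therefore an odd function of their sum $2\mathbf g^T\mathbf 1_A$. Hence $\sum_T\sigma_T\mathbf m_T$ is a combination of the $Y_i(A)$, and is zero when $\boldsymbol\sigma=\pm\mathbf 1$. By Lemma 8, the vector

$$\sum_{|T|=j}\sigma_T\,L^+\mathbf m_T$$

has equal coordinates $x$ and $y$ whenever $\sigma_x=\sigma_y$.

Substitute $\sigma_y=\sigma_x$ and compare the coefficients of multilinear monomials on the remaining cube. Sets containing neither of $x,y$ show that $L^+\mathbf m_T$ is constant outside $T$. Sets containing both show that it is constant on $T$. The pairs $R+x$, $R+y$ show that the difference of the two constants does not depend on $T$. Thus

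$$\mathbf m_T=\kappa_jL\mathbf 1_T\qquad\text{for all }|T|=j.\tag{10}$$

We have $\kappa_3\ne0$, since

$$\sum_{|T|=3}\mathbf 1_T^T\mathbf m_T=\sum_{\mathbf g}\omega_{\mathbf g}\sum_ag_a^2\sum_{b<c,\ b,c\ne a}g_bg_c=2t(1-t)\sum_{\mathbf g}\omega_{\mathbf g}\ne0.$$

For distinct $a,b,x,y$, equation (10) gives

$$\sum_{\mathbf g}\omega_{\mathbf g}g_ag_bg_xg_y=\kappa_3(L_{ay}+L_{by}+L_{xy}).$$

The left side is symmetric in the four indices. Adding the versions that single out $a$ and $b$, and subtracting those for $x$ and $y$, yields $L_{ab}=L_{xy}$. For $k\ge5$, the graph that joins disjoint pairs is connected. So all off-diagonal entries of $L$ agree, and $L=\lambda\Pi$ for some $\lambda$.

Finally, take $j=2t-1$ and $x\notin T$. Coordinate $x$ of (10) reads $(-1)^tn_{T+x}=-\kappa_j\lambda j/k$, which is independent of $T$ and $x$. ∎

### E.3 Equal Weight on All Comparisons

Draw $\mathbf g$ with probability proportional to its weight, and give it a random sign. Write $E$ for expectation, $E_0$ for expectation under the complete design, and $\Delta=E-E_0$. For $B\subseteq R$, define

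$$M(B,R)=\Delta\big[g_B\,g_{R\setminus B}^2\big].$$

These monomials span all functions on $\{0,\pm1\}^k$, so it suffices to show that every $M(B,R)$ is zero. This holds for odd $|B|$ by sign symmetry. It holds for $B=\emptyset$ and for $|R|\le2$ by Lemma 9.

Assume that it holds for $|R|\le j$, where $2\le j<k$. Fix a $j$-set $T$. For every function $\varphi$ of $(g_a)_{a\in T}$, we have the implication

$$E[g_x\varphi]\text{ is the same for all }x\notin T\quad\Longrightarrow\quad\Delta[g_x\varphi]=0\text{ for all }x\notin T.\tag{11}$$

Indeed, the numbers $\Delta[g_x\varphi]$ are then equal. Their sum is $-\Delta[(\mathbf g^T\mathbf 1_T)\varphi]$, which is zero by induction.

Fix $x\notin T$. For $B\subseteq T$ put $c_B=M(B+x,T+x)$, and write $c_a$ for $c_{\{a\}}$. By Lemmas 8 and 9, $V_j(T)$ is constant outside $T$. So (11) applies to $\varphi=(\mathbf g^T\mathbf 1_T)g_T^2$ and gives

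$$\sum_{a\in T}c_a=0.\tag{12}$$

Now let $\boldsymbol\delta$ be small and supported on $T$. Since ties are preserved, $\mathbf w=(\mathbf v-v_x\mathbf 1)/2$ is supported on $T$. By (7), $\mathbf w=\theta\boldsymbol\delta+O(\|\boldsymbol\delta\|^2)$. Equation (4) shows that (11) applies to $\varphi=\tanh(\mathbf g^T\mathbf w)-b_{\mathbf g}$.

Expand the first term of $\varphi$ in $\mathbf w$ and the second in $\boldsymbol\delta$. By induction, monomials that omit a variable of $T$ contribute nothing to $\Delta[g_x\varphi]$. What remains is

$$\Phi(\mathbf w(\boldsymbol\delta))=\Psi(\boldsymbol\delta),\qquad\Phi(\mathbf w)=\sum_{\alpha\in\{1,2,\dots\}^T}c_{B(\alpha)}\tanh^{(|\alpha|)}(0)\,\frac{\mathbf w^\alpha}{\alpha!}.\tag{13}$$

Here $B(\alpha)=\{a:\alpha_a\text{ is odd}\}$, and $\Psi$ consists of the terms divisible by $\delta_T$ in the series of $\sum_ac_a\delta_a/(1+\sum_a\delta_a)$. Recall that $\tanh^{(n)}(0)\ne0$ exactly when $n$ is odd.

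In $\Psi$, the coefficient of $\delta_T$ is $(-1)^{j-1}(j-1)!\sum_ac_a$. The coefficient of $\delta_T\delta_a$ is $(-1)^j\frac{j!}2(c_a+\sum_bc_b)$. By (12),

$$\Psi(\boldsymbol\delta)=(-1)^j\frac{j!}2\,\delta_T\sum_ac_a\delta_a+O(\|\boldsymbol\delta\|^{j+2}).$$

We claim that all $c_a$ vanish.

*If $j$ is odd,* degree $j$ in (13) gives $c_T=0$. Then $\Phi$ has no terms of degree below $j+2$, and degree $j+1$ gives $c_a=0$.

*If $j$ is even,* $\Phi$ has no terms of degree below $j+1$. That degree gives $c_{T-a}=\kappa c_a$, where $\kappa=j!/(\theta^{j+1}\tanh^{(j+1)}(0))$ is nonzero and independent of $T$ and $x$. Thus, for every $(j+1)$-set $R$ and distinct $a,x\in R$,

$$M(R-a,R)=\kappa\,M(\{a,x\},R).$$

For fixed $a$, the numbers $M(\{a,x\},R)$ with $x\in R-a$ are therefore equal. They sum to zero by (12), applied with $(R-a,a)$ in place of $(T,x)$. So they vanish.

In both cases $\Psi=0$. The map $\boldsymbol\delta\mapsto\mathbf w$ is locally invertible on $\mathbb R^T$, so $\Phi=0$. Hence $c_B=0$ for every $B\subseteq T$ of odd size. Since $T$ and $x$ were arbitrary, the induction is complete. ∎

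## Appendix F. Proof of Theorem 6

Write (4) as $H(\mathbf v)+4\mu\sinh\mathbf v=W(\mathbf p)$, where

$$H(\mathbf v)=\sum_{\mathbf g}\omega_{\mathbf g}\tanh\frac{\mathbf g^T\mathbf v}2\,\mathbf g,\qquad W(\mathbf p)=\sum_S\frac{L_S\mathbf p}{p(S)},\qquad L_S=\sum_{\mathbf g:\,I_{\mathbf g}=S}\omega_{\mathbf g}\mathbf g\mathbf g^T.$$

For $\mu>0$, the left side is the gradient of a superlinearly growing function with positive definite Hessian. So $\mathbf v$ is an analytic function of $\mu>0$ and $W\in\mathbb R^k$. Since $t\ge2$, the map $W$ extends analytically to the face on which $p_x=p_y=0$ and all other coordinates are positive.

Fix $\mathbf p$ on such a face. The equations are rational in the $e^{v_a}$, so the set of $\mu>0$ with $v_x=v_y$ is semialgebraic. By analyticity it is either finite or all of $(0,\infty)$. If it is finite, the theorem follows. For each remaining $\mu$, the strict order of $v_x$ and $v_y$ persists for all small positive $p_x,p_y$, whatever their ratio.

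We may therefore assume that $v_x=v_y$ on the corresponding face for all $x,y$ and all $\mu>0$. We show that the design is then complete.

*The form of $W$.* With $\epsilon=1/(4\mu)$, the solution is analytic at $\epsilon=0$ and $\mathbf v=\epsilon W+O(\epsilon^2)$. So $W_x=W_y$ on the face.

Let $S\ni x,y$. In the rational identity $W_x-W_y=0$, only the term of $S$ has denominator $p(S-x-y)$. Its numerator $(\mathbf e_x-\mathbf e_y)^TL_S\mathbf p$ must therefore be a multiple of that denominator. The coefficients of the numerator sum to zero, because $L_S$ is symmetric, has zero row sums and has constant diagonal on $S$. So the numerator vanishes. As $x$ and $y$ vary, we find that all off-diagonal entries of $L_S$ on $S$ agree. Hence

$$W_a=\frac1{2t-1}\sum_{S\ni a}n_S\Big(\frac{2t\,p_a}{p(S)}-1\Big).\tag{14}$$

*Exchanging two individuals.* Let $\Gamma$ be the graph that joins individuals who share a support. It is connected because $\operatorname{rank}L=k-1$, and all its degrees are at least three. Call $x$ and $y$ *twins* if exchanging them preserves the weighted design. We claim that they are twins whenever $\Gamma-x-y$ is connected.

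On the face, (14) shows that $W_x=W_y$ is a nonzero constant. The Jacobian of the other coordinates of $W$ with respect to the other $\log p_a$ is a weighted Laplacian of $\Gamma-x-y$, so it has rank $k-3$. Thus $W$ and these partial derivatives span a subspace of $\mathbf 1^\perp$ of dimension $k-2$. For small $\epsilon>0$, the map $(\epsilon,\mathbf p,c)\mapsto\mathbf v+c\mathbf 1$ therefore has rank $k-1$. Its image contains an open subset of the hyperplane $v_x=v_y$.

On this image $H_x=H_y$, by (4) and the invariance of $H$ under adding $c\mathbf 1$. By analyticity,

$$\sum_{\mathbf g}\omega_{\mathbf g}(g_x-g_y)\tanh\frac{\mathbf g^T\mathbf v}2=0\qquad\text{whenever }v_x=v_y.$$

On this hyperplane, each comparison with $g_x\ne g_y$ defines a nonzero linear form. Up to sign, it shares that form only with the comparison $\mathbf g'$ obtained by exchanging $x$ and $y$. Restrict to a generic line through the origin and use the linear independence noted in Appendix E. This gives $\omega_{\mathbf g}=\omega_{\mathbf g'}$, where absent comparisons have weight zero, and proves the claim.

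*All individuals are twins.* Being twins is an equivalence relation. Removing two leaves in succession from a spanning tree of $\Gamma$ shows that some class $C$ has at least two members. Suppose that $y\notin C$, and take $x\in C$. If $\Gamma-y$ were connected, then $\Gamma-y-x$ would be connected too, since a path through $x$ can be rerouted through a twin of $x$. The claim would then give $y\in C$. So every vertex outside $C$ is a cut vertex.

In each component of $\Gamma-y$, a vertex farthest from $y$ is not a cut vertex of $\Gamma$, so it belongs to $C$. We thus have twins in different components. They have the same neighbors, so their only neighbor is $y$. This contradicts the degree bound.

Hence $C$ contains every individual. The design is invariant under all permutations and is therefore complete. ∎
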